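# How Many Points Does It Take to Trap a Geometric Fit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernov, Huang, and Ma showed that when a nondegenerate conic is fitted to five points by orthogonal least squares, every local minimum interpolates the points. We determine how far this extends to degree $k\ge2$ and dimension $d\ge2$. The least number of data points that can produce a nonglobal local minimum is $(d-1)k+2$ for hypersurfaces of degree at most $k$, $3k$ for irreducible plane curves of degree $k$, and $3d$ for ellipsoids. For large $d$ or $k$ this is far below the number $D$ of parameters. The data involved are exceptional: nonglobal local minima first occur on a set of data of positive measure with $D+1$ points.

## 1. Introduction

Conics, ellipsoids, and implicit polynomial surfaces are standard models for measured points $P_1,\dots,P_n\in\mathbb R^d$ [1, 2]. The geometric fit selects the object $S$ that minimizes

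$$\mathcal F(S)=\sum_{i=1}^n[\operatorname{dist}(P_i,S)]^2. \tag{1.1}$$

It is computed by iterative descent, so it matters whether $\mathcal F$ has *false minima*, that is, local minima that are not global.

Chernov and Lesort [3] estimated numerically how often false minima occur for circles. Chernov, Huang, and Ma studied the existence [4] and uniqueness [5] of the best fit, and proved that for five points every noninterpolating nondegenerate conic can be improved by a small perturbation [4, Theorem 6.4]. This is the basis of their argument that the best-fitting ellipse often fails to exist. We know of no earlier extension of this theorem to higher degree or dimension.

A conic has five parameters. A hypersurface of degree $k$ in $\mathbb R^d$ has

$$D=\binom{d+k}{k}-1$$

parameters, and any $D$ points lie on a hypersurface of degree at most $k$. One might therefore expect the theorem to hold for all $n\le D$. We show that in general it fails much earlier, and we find exactly where. Table 1 summarizes Theorems 5.1 and 6.1. Throughout, $d\ge2$ and $k\ge2$.

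**Table 1:** The least number of points for which a false minimum occurs.

| Objects | Parameters | For some data | For a set of data of positive measure |
|---|---|---|---|
| Conics, including degenerate ones | 5 | 4 | 6 |
| Nonsingular quadrics in $\mathbb R^3$ | 9 | 6 | 10 |
| Ellipsoids in $\mathbb R^d$ | $D=d(d+3)/2$ | $3d$ | $D+1$ |
| Irreducible (or nonsingular) plane curves of degree $k$ | $D=k(k+3)/2$ | $3k$ | $D+1$ |
| Nonsingular hypersurfaces of degree $k$, $d\ge3$ | $D$ | $(d-1)k+2$ | $D+1$ |
| All hypersurfaces of degree $\le k$ | $D$ | $(d-1)k+2$ | $D+1$ |

Thus the number five in [4] generalizes to $3k-1$ for irreducible curves and to $3d-1$ for ellipsoids. For ellipsoids, a false minimum occurs even with $3d$ points lying exactly on an ellipsoid. The first row corrects a detail of [4]: the five-point theorem fails for degenerate conics, a case whose proof is omitted there. Its application to ellipses is not affected.

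The proof in [4] improves a conic either by moving a footpoint or by turning the tangent at a footpoint. We develop this idea into an exact criterion, which reduces the problem to counting the points needed to fix a tangent hyperplane. In the plane this count belongs to Cayley–Bacharach theory [6], where the numbers $k+2$ and $3k$ are familiar; see Couvreur [7, Theorem 3.8]. In higher dimensions it is a constrained form of simultaneous Waring rank, and our first bound adapts a device from [8, 9]. For ellipsoids we use the factorization of a quadratic form by Clifford matrices, a classical tool in the study of modules on quadrics [10].

## 2. Local Minima and Pinning Sets

### Motivating Example

Take the points $(\pm1,0)$ and $(0,\pm r)$, with $r$ small, and the conic $y(1-y)=0$. Then $\mathcal F=2r^2$, although the points lie on an ellipse. Shifting the lower line helps one of the points $(0,\pm r)$ and hurts the other. Tilting the curve at the origin by an angle $\theta$ helps both, and gains about $2r^2\theta^2$.

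However, a conic through three collinear points contains their line. So it cannot tilt without moving away from $(-1,0)$, $(0,0)$, or $(1,0)$ by a distance of order $\theta$, which costs more than the gain. Section 4 makes this precise.

### Models

Let $\Pi$ be the space of real polynomials of degree at most $k$ on $\mathbb R^d$, so $\dim\Pi=D+1$. For $f\ne0$ let $S_f$ be its real zero set, and put $\mathcal F(f)=\mathcal F(S_f)$, with value $\infty$ if $S_f$ is empty. A point $Q\in S_f$ is *regular* if $\nabla f(Q)\neq0$, and *singular* otherwise. A *footpoint* of $P_i$ is any point of $S_f$ nearest to $P_i$. A finite set is *independent* if the evaluations at its points are linearly independent functionals on $\Pi$.

We call $f$ *irreducible*, or *nonsingular*, if it has degree exactly $k$ and its homogenization is irreducible over $\mathbb C$, or has no singular zero in complex projective space, respectively. Nonsingular polynomials are irreducible. Our models consist of all nonzero polynomials, the irreducible ones, the nonsingular ones, or (for $k=2$) those defining ellipsoids. Each model is open in $\Pi$, and the first three are dense.

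**Definition 2.1.** A polynomial $f$ is a *local minimum* if $\mathcal F(f)<\infty$ and $\mathcal F(g)\ge\mathcal F(f)$ for all $g\in\Pi$ near $f$. It is *noninterpolating* if $\mathcal F(f)>0$. It is a *false minimum* in a model containing it if some member of that model has a smaller value of $\mathcal F$.

In [4], nearness refers to convergence of zero sets in bounded windows (W-convergence). The two notions agree at a nonsingular $f$ with real zeros, and at a union of $k$ distinct parallel hyperplanes. Indeed, all real zeros are then regular, and the only members of $\Pi$ vanishing on $S_f$ are the multiples of $f$. All the examples for Table 1 are of these two kinds.

**Definition 2.2.** A finite set $Z\subset S_f$ is a *pinning set* if it contains a regular point $Q$ such that $\nabla g(Q)$ is a multiple of $\nabla f(Q)$ for every $g\in\Pi$ vanishing on $Z$. We denote by $\tau(f)$ the least size of a pinning set, with $\tau(f)=\infty$ if there is none.

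The condition says that the differential of $g$ at $Q$ vanishes on the tangent hyperplane of $S_f$. Hence $\tau$ is invariant under affine maps.

**Theorem 2.3 (criterion).** *A nonzero $f\in\Pi$ is a noninterpolating local minimum for some $n$ data points if and only if $n\ge\tau(f)+1$.*

We prove necessity in Section 3 and sufficiency in Section 4.

## 3. Necessary Conditions

Singular footpoints need care, because a perturbation of $f$ may destroy the zeros near them. We handle all of them at once with the backward heat flow

$$f_t=e^{-t^2\Delta/2}f=\sum_{j\ge0}\frac{(-t^2/2)^j}{j!}\Delta^jf .$$

The sum is finite, $f_t\in\Pi$, and $f_t=f+O(t^2)$.

**Lemma 3.1 (zeros near a singular point).** *Let $Q$ be a singular zero of $f\neq0$, and let $\nu$ be a unit vector. There are vectors $y_-,y_+$ with $y_\pm\cdot\nu>0$ such that $f_t(Q+ty_-)<0<f_t(Q+ty_+)$ for all small $t>0$.*

The proof is in the Appendix.

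**Corollary 3.2 (dense models).** *The infimum of $\mathcal F$ over a dense subset of $\Pi\setminus\{0\}$ equals its infimum over $\Pi\setminus\{0\}$.*

*Proof.* Suppose $\mathcal F(f)<\infty$ and choose footpoints on $S_f$. Within distance $O(t)$ of each footpoint, $f_t$ takes both signs. This is clear at regular points and follows from Lemma 3.1 at singular ones. The same holds for every $g$ close enough to $f_t$, so $\mathcal F(g)\le\mathcal F(f)+O(t)$. ∎

For points $Q_1,\dots,Q_n$, not necessarily distinct, put

$$V=\{g\in\Pi:\ g(Q_i)=0\text{ for all }i\},\qquad 
\Lambda=\Big\{\lambda\in\mathbb R^n:\ \sum_i\lambda_ig(Q_i)=0\text{ for all }g\in\Pi\Big\}. \tag{3.1}$$

**Lemma 3.3 (conditions at a local minimum).** *Let $f$ be a local minimum, let $Q_i$ be footpoints, and let $R_i=P_i-Q_i$. For every $g\in V$ close enough to $f$ there is $\lambda\in\Lambda$ such that*

$$R_i=\lambda_i\nabla g(Q_i),\qquad i=1,\dots,n. \tag{3.2}$$

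*Proof.* For nonzero $g\in V$ we have $\mathcal F(g)\le\sum|R_i|^2=\mathcal F(f)$. If $g$ is close to $f$, equality holds, so $g$ is also a local minimum with footpoints $Q_i$. It is thus enough to treat $g=f$.

We first show that $R_i=0$ whenever $Q_i$ is singular. If $Q_i$ is regular, $f_t$ has a zero within $O(t^2)$ of it. If $Q_i$ is singular, apply Lemma 3.1 with $\nu$ in the direction of $R_i$, or with any $\nu$ if $R_i=0$. It gives a zero $Q_i+ty$ of $f_t$ with $y$ on the segment $[y_-,y_+]$, and

$$|R_i-ty|^2\le|R_i|^2-ct|R_i|+O(t^2)$$

for some constant $c>0$. Summing, we obtain

$$\mathcal F(f_t)\le\mathcal F(f)-ct\sum_{Q_i\text{ singular}}|R_i|+O(t^2).$$

Since $f$ is a local minimum, the last sum is zero.

At a regular footpoint $R_i$ is normal to $S_f$, so (3.2) defines $\lambda_i$. Let $h\in\Pi$ vanish at the singular footpoints. Then $f+\varepsilon h$ vanishes there too, and near each regular footpoint it has a zero

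$$Q_i-\varepsilon h(Q_i)\frac{\nabla f(Q_i)}{|\nabla f(Q_i)|^2}+O(\varepsilon^2).$$

Therefore

$$\mathcal F(f+\varepsilon h)\le\mathcal F(f)+2\varepsilon\sum_{Q_i\text{ regular}}\lambda_ih(Q_i)+O(\varepsilon^2).$$

As $\varepsilon$ may have either sign, this sum vanishes for all such $h$. As a functional on $\Pi$, it is therefore a linear combination of the evaluations at the singular footpoints. This lets us complete $\lambda$ to an element of $\Lambda$. At singular footpoints both sides of (3.2) are zero. ∎

*Proof of necessity in Theorem 2.3.* Suppose $R_1\neq0$. By (3.2), $Q_1$ is regular and $\Lambda\neq0$. Also, $\nabla g(Q_1)$ is a multiple of $R_1$ for all $g$ in an open subset of $V$, and hence for all $g\in V$.

Choose a maximal independent subset $Z$ of the footpoints that contains $Q_1$. The polynomials vanishing on $Z$ form the same space $V$, so $Z$ is a pinning set. Since $\Lambda\ne0$, we have $|Z|\le n-1$. ∎

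## 4. Construction of Local Minima

We replace the distinguished point of a pinning set by two data points on its normal line. Write $x=(x',x_d)$, let $e_1,\dots,e_d$ be the standard basis, and let $\nabla'$ denote the gradient in $x'$.

**Lemma 4.1 (trap).** *Let $f(0)=0$, $\nabla f(0)=e_d$, and $Q_1,\dots,Q_N\in S_f$. Put $\sigma(g)=g(0)^2+\sum_i g(Q_i)^2$. Suppose that $K\ge2$ satisfies $\|\nabla^2f(0)\|<K$, $|\nabla f(Q_i)|<K$ for all $i$, and*

$$|\nabla'g(0)|^2\le K^2\sigma(g)\qquad\text{for all }g\in\Pi. \tag{4.1}$$

*Let $0<r\le1/(4K^2)$, and suppose that $0$ is the only footpoint on $S_f$ of each of the points $\pm re_d$. Then for the data $re_d,-re_d,Q_1,\dots,Q_N$ we have*

$$\mathcal F(g)\ge2r^2+\frac{\sigma(g)}{2K^2} \tag{4.2}$$

*for all $g$ near $f$ with $\partial_dg(0)=1$. In particular, $f$ is a local minimum, with $\mathcal F(f)=2r^2$.*

*Proof.* Put $a=g(0)$ and $b=\nabla'g(0)$. Let $X$ be a footpoint of $\pm re_d$ on $S_g$. As $g\to f$, the set $S_g$ has points tending to $0$. Hence $X$ stays bounded, and each of its accumulation points is a zero of $f$ within distance $r$ of $\pm re_d$. So $X\to0$.

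For $g$ near $f$ we thus have $|\nabla g|\le2$ and $\|\nabla^2g\|\le K$ on the segment $[0,X]$. Since $g(X)=0$,

$$|a|\le2|X|,\qquad |a+b\cdot X'+X_d|\le\tfrac12K|X|^2.$$

Using $rK\le\frac14$ and $2r|b||X|\le\frac14|X|^2+4r^2|b|^2$, we get

$$\begin{aligned}
|X\mp re_d|^2&\ge r^2\pm2ra-2r|b||X|+(1-rK)|X|^2\\
&\ge r^2\pm2ra+\tfrac18a^2-4r^2|b|^2 .
\end{aligned} \tag{4.3}$$

Next, choose $\delta>0$ so that $|\nabla g|\le K$ on the $\delta$-ball about each $Q_i$ for all $g$ near $f$. We may also assume $|g(Q_i)|\le K\delta$. Then

$$\operatorname{dist}(Q_i,S_g)\ge|g(Q_i)|/K .$$

This follows from the mean value theorem if the distance is less than $\delta$, and is immediate otherwise.

When the two inequalities (4.3) are added, the terms $\pm2ra$ cancel. Since $K\ge2$,

$$\mathcal F(g)\ge2r^2+K^{-2}\sigma(g)-8r^2|b|^2 .$$

By (4.1) and the bound on $r$, we have $8r^2|b|^2\le\sigma(g)/(2K^2)$. This proves (4.2). The last assertion follows because $\mathcal F$ is unchanged by rescaling $g$. ∎

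*Proof of sufficiency in Theorem 2.3.* Take a pinning set of size $\tau(f)$. After a rigid motion and a rescaling of $f$, it is $\{0,Q_1,\dots,Q_N\}$, with distinguished point $0$ and $\nabla f(0)=e_d$. Each functional $g\mapsto\partial_jg(0)$ with $j<d$ is then a linear combination of the evaluations on this set. So the conditions on $K$ hold for large $K$.

The conditions on $r$ hold for small $r$, because $S_f$ is smooth near $0$. Lemma 4.1 now gives $N+2=\tau(f)+1$ data points. Adding further points of $S_f$ preserves the local minimum. ∎

### Illustrative Examples

For a quadratic polynomial,

$$\partial_jg(0)=\tfrac12\big(g(e_j)-g(-e_j)\big). \tag{4.4}$$

Hence Lemma 4.1 applies to the motivating example, with $K=3$ and $r=1/36$. Adding the point $(2,0)$ gives five points for which a degenerate conic is a false minimum.

In $\mathbb R^3$ no degeneracy is needed. The six points $(\pm1,0,0)$, $(0,\pm1,0)$, $(0,0,\pm\frac1{16})$ lie on an ellipsoid. The lemma, with $K=2$, shows that the saddle $z=xy$ is a local minimum for them.

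Nor does the phenomenon depend on a special choice of surface.

**Corollary 4.2.** *Every $f\in\Pi$ with a regular real zero is a noninterpolating local minimum for some set of $2+\frac12(d-1)(k^2+3k-2)$ points.*

*Proof.* We may assume $f(0)=0$ and $\nabla f(0)=e_d$. For $j<d$ let $C_j=S_f\cap\operatorname{span}(e_j,e_d)$. Since $f$ does not vanish identically on this plane, a maximal independent subset $Z_j\subset C_j$ containing $0$ has at most $k(k+3)/2$ points.

Any $g\in\Pi$ vanishing on $Z_j$ vanishes on $C_j$, so $\partial_jg(0)=0$. Thus $\bigcup_jZ_j$ is a pinning set of size at most $1+(d-1)(k(k+3)/2-1)$. ∎

## 5. Exact Thresholds for the Standard Models

**Theorem 5.1 (arbitrary data).** *Let $d,k\ge2$, and let the model and the number $n_*$ be one of the following:*

- *(a) all hypersurfaces of degree at most $k$, with $n_*=(d-1)k+2$;*
- *(b) nonsingular hypersurfaces of degree $k$ in dimension $d\ge3$, with $n_*=(d-1)k+2$;*
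- *(c) irreducible, or nonsingular, plane curves of degree $k$, with $n_*=3k$;*
- *(d) ellipsoids, with $n_*=3d$.*

*If $n<n_*$, then for any $n$ points every local minimum in the model interpolates them. If $n\ge n_*$, there are $n$ distinct points for which the model has a false minimum. In case (d) with $n=3d$, these points can be chosen on an ellipsoid.*

By Theorem 2.3, the first assertion amounts to $\tau(f)\ge n_*-1$ throughout the model.

For the second, we apply Lemma 4.1 to $n_*$ data points that have an interpolant $g_*\in\Pi\setminus\{0\}$. An interpolant exists automatically if $n_*\le D$. For $n>n_*$ we add points of $S_f$ so close to $Q_1$ that $\mathcal F(g_*)$ stays below $2r^2$. In cases (a)–(c), Corollary 3.2 then gives a better fit within the model. In case (d), $g_*$ will itself define an ellipsoid.

### Arbitrary Hypersurfaces

*Lower bound in (a) and (b).* Let $Z$ be a pinning set, with distinguished point $0$ and normal $e_d$. Put $Z'=Z\setminus\{0\}$. Among functions on $Z'$, let $U_j$ be the span of the monomials of degrees $1,\dots,j$, and let $W_j$ be the span of those of degrees $2,\dots,j$. Here $U_0=W_1=0$. We claim that

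$$x_1,\dots,x_{d-1}\ \text{ are linearly independent modulo }W_k. \tag{5.1}$$

Indeed, a dependence would give a polynomial $g\in\Pi$ vanishing on $Z$ with $\nabla'g(0)\ne0$.

Choose a linear form with no zeros on $Z'$. Multiplication by it embeds $U_{j-1}$ in $W_j$. Together with (5.1), this gives

$$\dim U_j\ge\dim W_j+d-1\ge\dim U_{j-1}+d-1,\qquad 1\le j\le k.$$

Hence $|Z|\ge1+\dim U_k\ge(d-1)k+1$. ∎

*Examples for (a) and (b).* Let $Z$ consist of $0$ and $k$ further points on each of the first $d-1$ coordinate axes. A member of $\Pi$ vanishing on $Z$ vanishes on these axes. So $Z$ is a pinning set, of size $n_*-1$, for any $f$ that vanishes on the axes and is regular at $0$. Also $n_*\le dk\le D$. In case (a) take $f=x_d(x_d-1)\cdots(x_d-k+1)$.

In case (b), let $L_1,\dots,L_{d-1}$ be the complex projective closures of the axes. Consider the forms of degree $k$ in $x_0,\dots,x_d$ that vanish on all of them. These include the multiples of $x_d$ and of $x_ix_j$ for $1\le i<j<d$, so their common zero set is exactly $\bigcup L_i$. By Bertini's theorem [11, III.10.9], a general such form is nonsingular outside this set.

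Being nonsingular along $L_i$ is a Zariski open condition. It is satisfied by $x_0^{k-1}x_d+x_i^{k-1}x_j$ for any $j\ne i$ with $1\le j<d$, and such a $j$ exists because $d\ge3$. So a general member of this space of forms is nonsingular everywhere. Real members are Zariski dense, so we can choose one with real coefficients. ∎

### Irreducible Plane Curves

*Lower bound in (c).* This is the classical duality argument; compare [6] and [7, Section 4.1]. Let $C$ be the complex projective curve defined by $f$, and let $Z$ be a pinning set with distinguished point $Q$. Let $\zeta\subset C$ be the subscheme consisting of $Z$ and the tangent direction at $Q$. It has length $|Z|+1$. Denote its ideal sheaf by $\mathcal I\subset\mathcal O_C$.

By the pinning condition, $\zeta$ imposes dependent conditions on forms of degree $k$. All sections of $\mathcal O_C(k)$ come from such forms, so $H^1(C,\mathcal I(k))\ne0$. Serre duality, with dualizing sheaf $\mathcal O_C(k-3)$ [11, III.7], gives a nonzero homomorphism

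$$\mathcal I(k)\longrightarrow\mathcal O_C(k-3).$$

Both sheaves are torsion free of rank one on an integral curve. So the homomorphism is injective, with cokernel of finite length. Comparing Euler characteristics gives

$$\chi(\mathcal O_C(k))-(|Z|+1)\le\chi(\mathcal O_C(k-3))=\chi(\mathcal O_C(k))-3k .$$

Thus $|Z|\ge3k-1$. ∎

*Example for (c).* For $k=2$ we use the ellipse constructed in case (d). Let $k\ge3$, so that $3k\le D$. Put

$$q(x)=x^2\prod_{j=1}^{k-2}(x-j),\qquad v(y)=\prod_{j=-1}^{k-2}(y-j).$$

Fix a small $\eta$ with the sign of $q''(0)$, so that $q-\eta$ has $k$ distinct real roots. Let

$$f(x,y)=q(x)-\eta y^2-s\,v(y).$$

For large $s$ this polynomial is nonsingular. At infinity this holds because $x^k-sy^k$ has distinct linear factors. A finite singular point would give a common critical value of $q$ and $\eta y^2+sv(y)$. The critical values of the latter tend to infinity with $s$, since those of $v$ are nonzero.

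Let $Z$ be the intersection of $S_f$ with the lines $y=0$ and $y=\pm1$. It has $(k-1)+2k=3k-1$ points. Suppose $g\in\Pi$ vanishes on $Z$, and choose $c$ so that $h=g-cf$ has no $x^k$ term. Each of $h(x,\pm1)$ has degree less than $k$ and has $k$ roots, so $h$ is divisible by $y^2-1$.

It follows that $h(x,0)$ has degree at most $k-2$. It has $k-1$ roots, so it vanishes identically. Hence $\partial_xg(0,0)=cq'(0)=0$, and $Z$ is a pinning set. ∎

### Ellipsoids

Here $k=2$. Put $m=d-1$.

*Lower bound in (d).* By affine invariance we may take the ellipsoid to be the sphere $|x|^2=x_d$ and the distinguished point of $Z$ to be $0$. The stereographic parametrization

$$x=\frac{(u,1)}{1+|u|^2},\qquad u\in\mathbb R^m,$$

identifies $Z\setminus\{0\}$ with a finite set $Y\subset\mathbb R^m$. Let $A_j$ be the space of restrictions to $Y$ of polynomials in $u$ of degree at most $j$, and let $A_{-1}=0$.

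Multiplication by $(1+|u|^2)^2$ carries the quadratic forms in $x$ onto $A_2$. For $j\le m$ it carries $x_j$ to $u_j+|u|^2u_j$. So (5.1) becomes

$$|u|^2u_1,\dots,|u|^2u_m\ \text{ are linearly independent modulo }A_2. \tag{5.2}$$

The spaces $B_j=A_j/A_{j-1}$ form a commutative graded algebra of total dimension $|Y|$. By (5.2), we have $\dim B_0=1$, $\dim B_1=m$, and $\dim B_3\ge m$, and multiplication by $|u|^2$ is injective from $B_1$ to $B_3$.

It remains to bound $\dim B_2$. Take real $s\times s$ matrices $\gamma_1,\dots,\gamma_m$ with

$$\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}I .$$

For example, with $s=2^m$, let $\gamma_j$ be the tensor product of $j-1$ copies of $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, one copy of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and $m-j$ identity matrices. The matrix $\Gamma=\sum_ju_j\gamma_j$ has linear entries and satisfies $\Gamma^2=|u|^2I$. Hence the composition

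$$B_1^{\,s}\xrightarrow{\ \Gamma\ }B_2^{\,s}\xrightarrow{\ \Gamma\ }B_3^{\,s}$$

is injective. The first map is then injective too, so $\dim B_2\ge m$. Therefore $|Y|\ge3m+1$, that is, $|Z|\ge3d-1$. ∎

*Example for (d).* Let $K=3$ and $r=1/36$. Choose $w\in\mathbb R^m$ with $(|w|^2+\frac34)r^2=1$. The data will lie on the ellipsoid

$$E=\{\,|x'-x_dw|^2+\tfrac34x_d^2=1\,\},$$

which contains $\pm re_d$. The false minimum will be

$$f^\varepsilon=x_d-x_d^2-\varepsilon|x'|^2$$

for small $\varepsilon>0$. Its zero set $S^\varepsilon$ is an ellipsoid, while $S^0$ is the pair of hyperplanes $x_d=0$ and $x_d=1$.

The hyperplane $x_d=1$ meets $E$ in the sphere $|x'-w|=\frac12$. Choose a point $G$ on this sphere such that every coordinate of $G'-w$ is nonzero. For $j\le m$, the plane $\operatorname{span}(e_j,G)$ meets $S^0$ in two parallel lines. They cross $E$ transversally at four points: $e_j$, $-e_j$, $G$, and $G+t_je_j$ for some $t_j\ne0$.

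By the implicit function theorem, there are points $G^\varepsilon\in S^\varepsilon\cap E$ tending to $G$ as $\varepsilon\to0$. By the same theorem, the plane $T_j^\varepsilon=\operatorname{span}(e_j,G^\varepsilon)$ contains three more points of $S^\varepsilon\cap E$, tending to $e_j$, $-e_j$, and $G+t_je_j$. Let $Q_1,\dots,Q_{3m+1}$ be all these points, including $G^\varepsilon$. They are distinct for small $\varepsilon$.

We now check the hypotheses of Lemma 4.1. For small $\varepsilon>0$, the section $S^\varepsilon\cap T_j^\varepsilon$ is an ellipse tangent to $e_j$ at $0$. It contains $0$ and the four points just chosen in that plane. A quadratic polynomial vanishing at these five points vanishes on the ellipse. So $g\mapsto\partial_jg(0)$ is a linear combination of the five evaluations.

In the limit $\varepsilon=0$, three of the five points lie on one line and two on a parallel line. Such a set is still independent, so the coefficients of the combination converge to those in (4.4). In the limit, (4.1) holds with constant $\frac12$ in place of $K^2$. Hence it holds with $K=3$ for small $\varepsilon$.

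Furthermore, $\nabla f^\varepsilon(0)=e_d$, $\|\nabla^2f^\varepsilon\|=2$, and $|\nabla f^\varepsilon(Q_i)|\to1$. On $S^\varepsilon$ we have $0\le x_d\le|x|^2$, so

$$|x\mp re_d|^2\ge r^2+(1-2r)|x|^2 .$$

Thus $0$ is the only footpoint of $\pm re_d$. By Lemma 4.1, $S^\varepsilon$ is a local minimum with $\mathcal F=2r^2$ for $3m+3=3d$ points, all of which lie on $E$. This completes the proof of Theorem 5.1. ∎

## 6. Typical Data

When $n\le D$, the minima constructed above are not strict. The space $V$ has dimension at least two, and $\mathcal F$ is constant on $V$ near $f$. We now show that almost every perturbation of the data removes them, and that this ceases to be true at $n=D+1$. As in [4, Section 8], we view the data as one point of $\mathbb R^{nd}$.

**Theorem 6.1 (typical data).** *Let $d,k\ge2$. If $n\le D$, the data that admit a noninterpolating local minimum lie in a proper algebraic subset of $\mathbb R^{nd}$. If $n\ge D+1$, each model in Theorem 5.1 has a false minimum for all data in some nonempty open set.*

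We use the following standard facts [12, Chapters 2 and 9]. Sets defined by first-order formulas over $\mathbb R$ are semialgebraic. Semialgebraic maps do not increase dimension. The dimension of a semialgebraic set is at most that of its image under such a map plus the largest dimension of a fiber, and it equals the dimension of its Zariski closure.

**Lemma 6.2 (dependent configurations).** *Let $n\le D$ and $e\ge1$. The set $\mathcal Y_e$ of tuples $(Q_1,\dots,Q_n)$ with $\dim\Lambda=e$ has dimension at most $nd-e-1$.*

*Proof.* Put $h=n-e\le D-1$. We first show that, outside a proper algebraic subset of $\mathbb R^{hd}$, the members of $\Pi$ vanishing at $h$ given points include two coprime polynomials. It is enough to treat $h=D-1$.

Let $\varphi=\prod_{j=1}^k(x_1-j)$ and $\psi=\prod_{j=1}^k(x_2-j)$. Suppose $g\in\Pi$ vanishes on their common zero set. After subtracting a linear combination of $\varphi$ and $\psi$, it has degree less than $k$ in each of $x_1,x_2$. It vanishes on a $k\times k$ grid for every value of the other variables, so it is zero.

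Hence this common zero set contains $D-1$ independent points whose vanishing space is $\operatorname{span}(\varphi,\psi)$. By Cramer's rule, this basis extends to a basis of the vanishing space that depends rationally on the points. Coprimality of two forms of degree $k$ is a Zariski open condition, and it holds for the homogenizations of $\varphi$ and $\psi$. This proves the claim.

Now take a tuple in $\mathcal Y_e$. After reordering, its first $h$ points are independent. The other $e$ points lie in the common zero set of the polynomials in $\Pi$ vanishing at the first $h$. This set always has dimension at most $d-1$. It has dimension at most $d-2$ unless the first $h$ points belong to the exceptional subset. Therefore

$$\dim\mathcal Y_e\le\max\{hd-1+e(d-1),\ hd+e(d-2)\}=nd-e-1 .\qquad ∎$$

*Proof of Theorem 6.1 for $n\le D$.* Fix $Q=(Q_1,\dots,Q_n)\in\mathcal Y_e$, with $V$ and $\Lambda$ as in (3.1). For $g\in V$ define

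$$M_g:\Lambda\to\mathbb R^{nd},\qquad M_g\lambda=\big(\lambda_i\nabla g(Q_i)\big)_{i=1}^n .$$

Let $\rho\le e$ be the largest rank of these maps, attained at $g_0$.

Suppose the data $Q+R$ have a local minimum with footpoints $Q$. By Lemma 3.3, $R$ lies in the image of $M_g$ for all $g$ in a nonempty open subset of $V$. The minors of order $\rho+1$ of the matrix $[M_g\mid R]$ are polynomials in $g$ that vanish on this subset, so they vanish identically. Taking $g=g_0$ shows that $R$ lies in the image of $M_{g_0}$. This is a space of dimension at most $e$ that was chosen independently of $R$.

The set of all such pairs $(Q,R)$ with $Q\in\mathcal Y_e$ is semialgebraic. By Lemma 6.2, its dimension is at most $(nd-e-1)+e=nd-1$. The same bound holds for its image under $(Q,R)\mapsto Q+R$. By (3.2), the footpoints of any noninterpolating local minimum belong to some $\mathcal Y_e$ with $e\ge1$. The assertion follows. ∎

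*Proof of Theorem 6.1 for $n\ge D+1$.* Start with the example of size $n_*$ from case (b), (c), or (d), normalized as in Lemma 4.1. The first two also serve for model (a). The polynomial $f$ is nonsingular. Its pinning set $\{0,Q_1,\dots,Q_N\}$ has the least possible size, so it is independent.

Let $O$ be a small neighborhood of $Q_1$ in $S_f$. It is Zariski dense in the irreducible hypersurface $f=0$, so the only members of $\Pi$ vanishing on $O$ are the multiples of $f$. We can therefore extend the pinning set by points of $O$ to $D$ independent points, and then add $n-D-1$ more points of $O$. Replacing $0$ by $\pm re_d$ gives $n$ data points.

If $O$ is small enough, Lemma 4.1 still applies with the same $K$ and $r$, and the interpolant $g_*$ of the original data has $\mathcal F(g_*)<2r^2$. As in Section 5, some member $g_1$ of the model then has $\mathcal F(g_1)<2r^2$.

On the affine space $\partial_dg(0)=1$, the function $\sigma$ now vanishes only at $f$. Take a small closed ball $\mathcal B$ about $f$ in this space, contained in the model. By (4.2), $\mathcal F\ge2r^2$ on $\mathcal B$, and $\mathcal F\ge2r^2+c$ on its boundary for some $c>0$.

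For every $g$, the number $\sqrt{\mathcal F(g)}$ is the distance in $\mathbb R^{nd}$ from the data to $(S_g)^n$. It is therefore $1$-Lipschitz in the data. Also, $\mathcal F$ is lower semicontinuous in $g$, because a limit of zeros of converging polynomials is a zero of their limit.

Consequently, for all nearby data, $\mathcal F$ attains its minimum over $\mathcal B$ at an interior point, and this minimum exceeds $\mathcal F(g_1)$. That interior point is a false minimum. ∎

The Lipschitz property also shows what remains of the examples with $n\le D$ under noise. If the data move by at most $\delta$ in $\mathbb R^{nd}$, no polynomial in a fixed neighborhood of $f$ lowers $\sqrt{\mathcal F}$ by more than $2\delta$, although an exact fit exists elsewhere.

## Appendix

*Proof of Lemma 3.1.* The description of multiple zeros of solutions of the heat equation by Hermite polynomials is classical; see [13]. We need only its simplest form.

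Write $f(Q+y)=\sum_{j\ge\mu}p_j(y)$, where $p_j$ is homogeneous of degree $j$ and $p_\mu\neq0$. Since $Q$ is singular, $\mu\ge2$. By homogeneity,

$$f_t(Q+ty)=\sum_{j\ge\mu}t^j\big(e^{-\Delta/2}p_j\big)(y)=t^\mu H(y)+O(t^{\mu+1}),\qquad H=e^{-\Delta/2}p_\mu .$$

It suffices to show that $H$ takes both signs on the half-space $y\cdot\nu>0$.

Let $\xi$ be a standard normal vector in $\mathbb R^d$. Every polynomial $p$ satisfies $\mathbb E\,p(\xi)=(e^{\Delta/2}p)(0)$. This identity and Gaussian integration by parts give

$$\mathbb E\,H(\xi)=p_\mu(0)=0,\qquad 
\mathbb E\,[(\xi\cdot\nu)H(\xi)]=\mathbb E\,\partial_\nu H(\xi)=\partial_\nu p_\mu(0)=0 .$$

The polynomial $H$ is nonzero and has the parity of $\mu$. Hence one of $H(y)$ and $(y\cdot\nu)H(y)$ is a nonzero even polynomial with mean zero. That polynomial takes both signs on $\mathbb R^d$. By continuity and evenness, it takes both signs on the open half-space, where its sign agrees with that of $H$. ∎
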